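# Amortized Gauss-Newton for Training Smooth Models with the Fewest Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss-Newton methods for large models access the Jacobian only through forward and backward passes, and they normally spend many passes on each step. For a convex Lipschitz loss, such as the hinge or absolute loss, the best known dimension-free cost of finding an $\varepsilon$-stationary point of the empirical risk is of order $\varepsilon^{-3}$ passes. The known lower bound is of order $\varepsilon^{-2}$. This work shows that, for models with bounded and Lipschitz per-example gradients, the deterministic complexity is $\Theta(\varepsilon^{-7/3})$. The upper bound comes from a smoothed Gauss-Newton method that carries a low-rank estimate of the Jacobian from step to step. The lower bound holds for every deterministic algorithm. The two bounds match, without logarithmic factors, at every level of smoothness of the loss. For smooth losses and small $\varepsilon$, a Gauss-Newton step costs only a constant number of passes on average.

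## 1. Introduction

Many supervised learning objectives apply a known convex loss to the outputs of a model that is smooth in its parameters but expensive to evaluate. Gauss-Newton (GN) methods exploit this structure by linearizing the model inside the loss. With $m$ examples and $p$ parameters, the $m\times p$ Jacobian is usually too large to form, so implementations use only its products with vectors [1, 2]. We call one evaluation of the outputs, together with one Jacobian-vector and one vector-Jacobian product, a *pass*. Full-batch gradient descent, its accelerated variants and Hessian-free GN all work through passes. A basic question is how many passes are needed to reach an $\varepsilon$-stationary point when the bound may not depend on $m$ or $p$.

The reference result is due to Drusvyatskiy and Paquette [3]. For Lipschitz losses they showed that $O(\varepsilon^{-2})$ exact GN steps suffice, a count that cannot be improved [4, 5]. By smoothing the loss and solving each subproblem with an accelerated method, they obtained $\tilde O(\varepsilon^{-3})$ passes. For smooth losses, each step costs about the square root of a condition number [3, 6]. Lower bounds for related composite and minimax problems [7, 8, 9, 10] measure the coupling between variables by an operator norm or a condition number. They do not settle the question for empirical risks, where bounded per-example gradients also control the *Frobenius* norm of the normalized Jacobian. For this class, the exponent was known only to lie between $2$ and $3$.

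Frobenius bounds are known to help when the model is linear. Karmarkar, O'Carroll and Sidford [11, 12] solve matrix games with $\tilde O(\varepsilon^{-2/3})$ products, matching a lower bound of Kornowski and Shamir [13]. In their "smooth until proven guilty" scheme, each product either advances the optimization or improves an estimate of the matrix. Similar accounting appears in the quasi-Newton methods of [14, 15], and lazy Hessian methods [16] also spread the cost of curvature information over many steps. The gains in the latter three works depend on the dimension.

In this paper, we determine the deterministic pass complexity of empirical risk minimization with a smooth nonlinear model. For nonsmooth losses the exponent is $7/3$. It arises from a balance between how fast passes reveal the Jacobian and how fast training changes it. The lower bound uses a model whose Jacobian is replaced entirely each time the parameters travel a fixed distance. To the best of our knowledge, these are the first dimension-free upper bound below $\varepsilon^{-3}$ and the first lower bound above $\varepsilon^{-2}$ for this class.

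### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$. The conjugate of a convex function $h$ is $h^*$, and the Jacobian of a map $r$ is $\nabla r$. For $a>0$, the Huber function is defined by $\mathrm{hub}_a(0)=0$ and $\mathrm{hub}_a'(t)=\max\{-1,\min\{at,1\}\}$. We set $\mathrm{hub}_\infty(t)=|t|$ and $1/\infty=0$. In formal statements and proofs, $O$, $\Omega$ and $\Theta$ hide absolute constants only. The notation $\tilde O$ also hides logarithms.

## 2. Gauss-Newton for Empirical Risk Minimization

Let $\Phi_i(\theta)$ be the output of a continuously differentiable model on the $i$-th example. We consider

$$\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta)\triangleq\frac1m\sum_{i=1}^m\ell_i(\Phi_i(\theta))+g(\theta)\tag{1}$$

under the following conditions, with known constants $G,L,\Delta>0$ and $\beta\in(0,\infty]$.

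**R.1** Each $\ell_i$ is convex and $1$-Lipschitz. If $\beta<\infty$, its derivative is $\beta$-Lipschitz.

**R.2** For all $\theta,\theta'\in\operatorname{dom}g$,
$$\frac1m\sum_i\|\nabla\Phi_i(\theta)\|^2\le G^2,\qquad\frac1m\sum_i\|\nabla\Phi_i(\theta)-\nabla\Phi_i(\theta')\|^2\le L^2\|\theta-\theta'\|^2.$$

**R.3** The function $g$ is proper, closed and convex, and the initial point satisfies $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$.

For example, take the two-layer network $\Phi_i=n_1^{-1/2}\sum_{j\le n_1}v_j\tanh\langle u_j,x_i\rangle$ with $\|x_i\|\le1$, and let $g$ enforce $|v_j|\le1$. Then R.2 holds with $G=\sqrt2$ and $L=2/\sqrt{n_1}$.

Put $c=m^{-1/2}(\Phi_1,\dots,\Phi_m)$, $J=\nabla c$ and $h(r)=\frac1m\sum_i\ell_i(\sqrt m\,r_i)$, so that $\mathcal L=h\circ c+g$. The function $h$ is convex and $1$-Lipschitz, and its gradient is $\beta$-Lipschitz if $\beta<\infty$. Condition R.2 says that $\|J\|_F\le G$ and that $J$ is $L$-Lipschitz in the Frobenius norm.

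**Passes.** A pass takes a query $(\theta,a,b)\in\operatorname{dom}g\times\mathbb R^p\times\mathbb R^m$ and returns
$$c(\theta),\qquad J(\theta)a,\qquad J(\theta)^\top b.$$
An algorithm knows the losses and $g$, and it learns about the model only through passes.

**Stationarity.** We have $h(c(\theta))=\max_{\|y\|\le1}\{\langle y,c(\theta)\rangle-h^*(y)\}$, so $\mathcal L+\frac L2\|\cdot\|^2$ is convex. Define

$$\hat\theta\triangleq\operatorname*{argmin}_{\theta'}\{\mathcal L(\theta')+L\|\theta'-\theta\|^2\},\qquad\mathcal S(\theta)\triangleq2L\|\theta-\hat\theta\|.$$

We call $\theta$ *$\varepsilon$-stationary* if $\mathcal S(\theta)\le\varepsilon$. The quantity $\mathcal S$ is the gradient norm of the Moreau envelope, and it is equivalent to the prox-gradient measure of [3, Theorem 4.5]. The chain rule [3, Theorem 3.1] gives

$$2L(\theta-\hat\theta)\in\partial\mathcal L(\hat\theta)=J(\hat\theta)^\top\partial h(c(\hat\theta))+\partial g(\hat\theta).\tag{2}$$

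**Smoothing and the GN model.** As in [3], we replace $h$ by the infimal convolution $h_\mu(r)=\min_{r'}\{h(r')+\|r-r'\|^2/(2\mu)\}$. This function is convex and $1$-Lipschitz, and $h-\mu/2\le h_\mu\le h$ [3, Lemma 2.1]. Its conjugate $h^*+\frac\mu2\|\cdot\|^2$ is $\nu$-strongly convex with $\nu\triangleq\mu+1/\beta$, so $\nabla h_\mu$ is $(1/\nu)$-Lipschitz.

Let $\mathcal L_\mu=h_\mu\circ c+g$. At an iterate $\theta_t$, write $c_t=c(\theta_t)$ and $J_t=J(\theta_t)$. The GN model is

$$P_t(d)\triangleq h_\mu(c_t+J_td)+g(\theta_t+d)+\tfrac L2\|d\|^2.\tag{3}$$

### 2.1. Amortized Gauss-Newton

The complexity will be expressed through

$$N\triangleq\frac{L\Delta}{\varepsilon^2},\qquad\kappa\triangleq\min\Big\{\frac{\beta G^2}{L},\frac{G^2}{\varepsilon^2}\Big\},\qquad\Lambda\triangleq\kappa\Big(\frac1N+\frac\varepsilon G\Big).$$

The parameters of the method are

$$\mu=\frac{\varepsilon^2}{20L},\qquad k=\lceil\Lambda^{1/3}\rceil,\qquad\eta=\frac6k,\qquad\tau=\frac{k\sqrt{L\nu}}{12}.$$

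We treat (3) as a saddle-point problem in pairs $(d,y)\in\mathbb R^p\times\mathbb R^m$, with the inner product $\langle(d,y),(d',y')\rangle_\circ=L\langle d,d'\rangle+\nu\langle y,y'\rangle$. For an $m\times p$ matrix $A$, define

$$S_A(d,y)\triangleq\Big(\frac{A^\top y}{L},-\frac{Ad}{\nu}\Big),\qquad\Psi_t(d,y)\triangleq g(\theta_t+d)+\tfrac L2\|d\|^2+h_\mu^*(y)-\langle y,c_t\rangle.$$

The map $S_A$ is skew-adjoint for this inner product. Subgradients and proximal maps of $\Psi_t$ are also taken with respect to it.

**Algorithm 1.** Initialize the Jacobian estimate to $M=0$. For $t=0,1,\dots$:

1. Set $z=(0,\nabla h_\mu(c_t))$.
2. Repeat the following *trial* until $k$ trials have been accepted.
   - Compute $S_{J_t}z$ with one pass. Without further passes, find $w$ and $v\in\partial\Psi_t(w)$ such that
   $$\big\|w-z+\eta\big(v+S_{J_t}z+S_M(w-z)\big)\big\|_\circ\le\tfrac12\|w-z\|_\circ.\tag{4}$$
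   - Write $w-z=(a,b)$ and $E=J_t-M$. Compute $Ea$ and $E^\top b$ with one pass.
   - If $\|Ea\|>\tau\|a\|$, reject and add $Eaa^\top/\|a\|^2$ to $M$.
   - Otherwise, if $\|E^\top b\|>\tau\|b\|$, reject and add $bb^\top E/\|b\|^2$ to $M$.
   - Otherwise, accept $w$ and replace $z$ by $z-\eta(v+S_{J_t}w)$.
3. Let $\bar d_t$ be the average of the first components of the accepted points, and set $\theta_{t+1}=\theta_t+\bar d_t$. If $\mathcal L_\mu(\theta_t)-\mathcal L_\mu(\theta_{t+1})\le\mu$, return $\theta_t$.
4. If the steps taken since initialization or the last reset have total length greater than $G/L$, reset $M=0$.

An accepted trial is a hybrid proximal extragradient step [17]. A rejected trial is a Broyden update [18] or its transpose. The rule for choosing between them follows [11, 14]. Lemma 4 shows how to obtain (4) with finitely many proximal steps.

## 3. Theoretical Result

Our main result gives matching bounds in terms of
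$$Q\triangleq N(1+\Lambda)^{1/3}.$$
The proof is in Appendix B.

**Theorem 1.** *There is an absolute constant $C$ for which the following statements hold, for every $\beta\in(0,\infty]$.*

**P.1** *Suppose that R.1–R.3 hold and $\varepsilon^2\le L\Delta$. Then Algorithm 1 returns an $\varepsilon$-stationary point of (1) after at most $CQ$ passes.*

**P.2** *Suppose that $C\varepsilon^2\le L\Delta\le G^2$. There is an integer $n\ge Q/C$ with the following property. Let $m=12n^5$, $p\ge3n$, $g=0$, $\theta_0=0$ and $\ell_i=\mathrm{hub}_\beta$. For every deterministic algorithm that uses fewer than $n$ passes, there is an instance satisfying R.1–R.3 on which its output is not $\varepsilon$-stationary. In this instance every $\Phi_i$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.*

For $\beta=\infty$ we have $\Lambda=G^2/(L\Delta)+G/\varepsilon$. If $L\Delta\le G^2$, the complexity for small $\varepsilon$ is therefore

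$$\Theta\Big(\frac{G^{1/3}L\Delta}{\varepsilon^{7/3}}\Big),$$

compared with the bound $\tilde O(GL\Delta/\varepsilon^3)$ that [3] gives under the same conditions. If $L\Delta>G^2$, we can apply P.2 with $G^2/L$ in place of $\Delta$. The exponent $7/3$ is thus optimal for all fixed $G$, $L$ and $\Delta$.

For smooth losses, the condition number becomes an additive cost.

**Corollary 1.** *Let $g=0$ and suppose that R.2 holds. A point with $\|\nabla\mathcal L\|\le\varepsilon$ can be found with the following numbers of passes.*

*(i) Under R.1 with $\beta<\infty$ and R.3, and for $\varepsilon\le\min\{\sqrt{L\Delta},L/(\beta G)\}$:*
$$O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\beta G^2}{L}\Big).$$

*(ii) For the squared loss $\mathcal L=\frac12\|c\|^2$, with labels absorbed into $c$, $K=\|c(\theta_0)\|$ and $\varepsilon\le\min\{\sqrt{LK^3},LK^2/G\}$:*
$$O\Big(\frac{LK^3}{\varepsilon^2}+\frac{G^2}{LK}\Big).$$

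Under these conditions, the bounds of [3, 6] multiply the first term by roughly the square root of the second.

**Remark 1.** Theorem 1 counts passes, and we claim no saving in other arithmetic. Algorithm 1 also uses $\tilde O(N(1+\sqrt\kappa))$ proximal steps, as [3] does, and the same order of products with $M$. The rank of $M$ is $O(\kappa/k^2)$ throughout. Incremental methods, which are charged separately for each example's gradient, belong to a different cost model. We also do not improve on [3] when only the operator norm of $J$ is bounded.

The exponent can be anticipated as follows. For a nonsmooth loss, $k$ accepted trials per step tolerate a Jacobian error $\tau\approx k\varepsilon$. Each rejection removes at least $\tau^2$ from $\|J_t-M\|_F^2$. A typical step has length $\varepsilon/L$ and adds at most about $G\varepsilon$ to this quantity. A step therefore costs about $k+G/(k^2\varepsilon)$ passes, which is smallest at $k\approx(G/\varepsilon)^{1/3}$.

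For the lower bound, we start from a nonconvex chain in the style of [4] and insert linear subchains, as in [9, 10]. This alone would violate R.2, since the Frobenius bound allows only about $G/\varepsilon$ subchains of the required length to be present at once. We therefore group them into stages and keep at most one stage active, using gates related to the progress indicators of [19]. The main step is to show that switching stages creates no approximate stationary point. We then hide the instance from both sides of the oracle, as in [13, 20]. On the output side we use nearly four-wise independent signs, so that the objective remains an average of scalar losses.

## 4. Conclusion

We determined the number of passes that deterministic algorithms need to find a stationary point of an empirical risk with a smooth model and a convex Lipschitz loss. It is of order $\varepsilon^{-7/3}$ for nonsmooth losses. For smooth losses and small $\varepsilon$, it has the same order as the worst-case number of exact GN steps. The lower bound concerns general smooth models, so particular architectures may be easier. Whether randomization helps remains open; for matrix games, randomized lower bounds were obtained in [21].

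## A. Preliminary results

### A.1. Properties of the GN model

Let $d^*$ minimize $P_t$. Put $\delta_t=P_t(0)-P_t(d^*)$ and $y(d)=\nabla h_\mu(c_t+J_td)$.

**Lemma 1.** *Whenever $\theta_t+d\in\operatorname{dom}g$:*

*(i) $\mathcal L_\mu(\theta_t+d)\le P_t(d)\le\mathcal L_\mu(\theta_t+d)+L\|d\|^2$;*

*(ii) $P_t(d)-P_t(d^*)\ge\frac L2\|d-d^*\|^2+\frac\nu2\|y(d)-y(d^*)\|^2$;*

*(iii) $\mathcal S(\theta_t)^2\le8L\delta_t+4L\mu$.*

*Proof.* Part (i) follows from $\|c(\theta_t+d)-c_t-J_td\|\le\frac L2\|d\|^2$ and the $1$-Lipschitz continuity of $h_\mu$.

Since $h_\mu$ is convex with a $(1/\nu)$-Lipschitz gradient,
$$h_\mu(c_t+J_td)\ge h_\mu(c_t+J_td^*)+\langle J_t^\top y(d^*),d-d^*\rangle+\tfrac\nu2\|y(d)-y(d^*)\|^2.$$
The rest of $P_t$ is $L$-strongly convex and has the subgradient $-J_t^\top y(d^*)$ at $d^*$. Adding its strong convexity inequality gives (ii).

The function defining $\hat\theta_t$ is $L$-strongly convex. Together with (i), this gives
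$$\tfrac L2\|\hat\theta_t-\theta_t\|^2\le\mathcal L(\theta_t)-\mathcal L(\hat\theta_t)-L\|\hat\theta_t-\theta_t\|^2\le P_t(0)+\tfrac\mu2-P_t(\hat\theta_t-\theta_t)\le\delta_t+\tfrac\mu2.$$
Multiplying by $8L$ proves (iii). ∎

### A.2. Useful results on the trials

We use the following identity, valid in any inner product space:

$$2\langle z-z^+,w-z'\rangle=\|z-z'\|^2-\|z^+-z'\|^2+\|w-z^+\|^2-\|w-z\|^2.\tag{5}$$

**Lemma 2.** *Every step satisfies $\mathcal L_\mu(\theta_t)-\mathcal L_\mu(\theta_{t+1})\ge\delta_t/2$ and $L\|\bar d_t\|^2\le6\delta_t$.*

*Proof.* Consider an accepted trial, and let $z^+=z-\eta(v+S_{J_t}w)$. The acceptance tests give
$$\|S_E(w-z)\|_\circ^2=\frac{\|E^\top b\|^2}{L}+\frac{\|Ea\|^2}{\nu}\le\frac{\tau^2}{L\nu}\|w-z\|_\circ^2=\frac{\|w-z\|_\circ^2}{4\eta^2}.$$
The vector $w-z^+$ equals the vector on the left of (4) plus $\eta S_E(w-z)$. Hence $\|w-z^+\|_\circ\le\|w-z\|_\circ$.

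Define the convex-concave function
$$\mathcal K(d,y)=g(\theta_t+d)+\tfrac L2\|d\|^2+\langle y,c_t+J_td\rangle-h_\mu^*(y).$$
It satisfies $P_t(d)=\max_y\mathcal K(d,y)=\mathcal K(d,y(d))$. Write $w=(d,y)$ and let $z'=(d',y')\in\operatorname{dom}\Psi_t$. The subgradient inequality and (5) give

$$\begin{aligned}\mathcal K(d,y')-\mathcal K(d',y)&=\Psi_t(w)-\Psi_t(z')+\langle S_{J_t}w,w-z'\rangle_\circ\\&\le\langle v+S_{J_t}w,w-z'\rangle_\circ\le\frac{\|z-z'\|_\circ^2-\|z^+-z'\|_\circ^2}{2\eta}.\end{aligned}$$

Rejected trials leave $z$ unchanged, so the right side telescopes over the $k$ accepted trials. Average, apply Jensen's inequality, and take $z'=(d^*,y(\bar d_t))$. With $\delta'=P_t(\bar d_t)-P_t(d^*)$ and $\eta k=6$, we obtain

$$\begin{aligned}12\,\delta'&\le L\|d^*\|^2+\nu\|y(0)-y(\bar d_t)\|^2\\&\le L\|d^*\|^2+2\nu\|y(0)-y(d^*)\|^2+2\nu\|y(\bar d_t)-y(d^*)\|^2\le4\delta_t+4\delta'.\end{aligned}$$

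The last step uses Lemma 1(ii) at $0$ and at $\bar d_t$. Thus $\delta'\le\delta_t/2$, and Lemma 1(i) gives the first claim. Lemma 1(ii) also gives
$$\|\bar d_t\|\le\|d^*\|+\|\bar d_t-d^*\|\le(\sqrt2+1)\sqrt{\delta_t/L},$$
which proves the second. ∎

The resets divide the run into *epochs*.

**Lemma 3.** *An epoch contains at most $5G^2/\tau^2$ rejected trials, and $\|M\|_F\le3G$ throughout.*

*Proof.* An epoch starts with $\|E\|_F=\|J_t\|_F\le G$. A rejection of the first kind replaces $E$ by $E(I-aa^\top/\|a\|^2)$. This lowers $\|E\|_F^2$ by $\|Ea\|^2/\|a\|^2>\tau^2$. The second kind is symmetric.

Within an epoch, the changes of $J_t$ have Frobenius norms summing to at most $L\cdot G/L=G$. Hence $\|E\|_F\le2G$ and $\|M\|_F\le3G$. A change of norm $\alpha$ raises $\|E\|_F^2$ by at most $4G\alpha$. The total increase is therefore at most $4G^2$, and the total decrease is at most $5G^2$. ∎

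**Lemma 4.** *Let $\vartheta=1+3G\eta/\sqrt{L\nu}$. A pair satisfying (4) can be found with $O(\vartheta\log(2\vartheta))$ proximal steps on $\Psi_t$ and products with $M$ and $M^\top$.*

*Proof.* All norms in this proof are $\|\cdot\|_\circ$. The map $\mathcal A(u)=u-z+\eta(S_{J_t}z+S_M(u-z))$ is $1$-strongly monotone and, by Lemma 3, $\vartheta$-Lipschitz. Hence $\mathcal A+\eta\partial\Psi_t$ has a unique zero $w^*$. Put $\alpha=1/(2\vartheta)$ and run Tseng's iteration [22] from $u=z$:
$$w=\operatorname{prox}_{\alpha\eta\Psi_t}(u-\alpha\mathcal Au),\quad v=\frac{u-\alpha\mathcal Au-w}{\alpha\eta},\quad r=\mathcal Aw+\eta v,\quad u^+=u-\alpha r.$$
Here $v\in\partial\Psi_t(w)$, and $r$ is the vector on the left of (4).

We have $\|u^+-w\|=\alpha\|\mathcal Au-\mathcal Aw\|\le\frac12\|u-w\|$. Strong monotonicity gives $\langle r,w-w^*\rangle_\circ\ge\|w-w^*\|^2$. By (5),
$$\|u^+-w^*\|^2\le\|u-w^*\|^2-\tfrac34\|u-w\|^2-2\alpha\|w-w^*\|^2\le(1-\tfrac\alpha2)\|u-w^*\|^2.$$
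The first inequality also yields $\alpha\|r\|\le\frac32\|u-w\|\le\sqrt3\|u-w^*\|$. After $O(\vartheta\log(2\vartheta))$ iterations, therefore, $\|r\|\le\frac13\|z-w^*\|$. Since $\|w-w^*\|\le\|r\|$, we then have $\|w-z\|\ge2\|r\|$, which is (4). ∎

### A.3. A chain with switching stages

The variables in this subsection are unrelated to those of Algorithm 1. Put $\sigma=10^{-5}$ and $C_0=10^8$. Fix integers $B,s,q\ge1$ and a number $\bar\beta\in(0,1]$. Let $\omega=q/\sqrt{\bar\beta}$ if $q\ge2$, and let $\omega=0$ if $q=1$. Finally, fix

$$R\ge C_0\max\{B,\ s,\ \omega\sqrt{sq}\}.\tag{6}$$

**Variables.** Let $n=Bsq+B-1$, and order the coordinates of $u\in\mathbb R^n$ as
$$u=(x^1,z_2,x^2,\dots,z_B,x^B).$$
Each *switch* $z_j$ is a scalar. Each *stage* $x^j$ consists of $s$ consecutive *blocks* in $\mathbb R^q$. We write $x=(x^1,\dots,x^B)$, and we place a constant switch $z_1=3R$ before $x^1$. For any vector in $\mathbb R^n$, a superscript $j$ selects the coordinates of stage $j$.

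**Blocks.** Let $e\in\mathbb R^q$ have $e_1=e_q=1$ and all other entries equal to $q^{-1/2}$. Define
$$(Dv)_i=q^{-1/2}\Big(\frac{v_i}{e_i}-\frac{v_{i+1}}{e_{i+1}}\Big)\quad(i<q),\qquad(Dv)_q=0.$$
Then $De=0$, $\|D\|\le2$ and $\|e\|\le2$. Telescoping and the Cauchy-Schwarz inequality give $|v_i/e_i-v_1|\le q\|Dv\|$ for all $i$. Consequently,

$$|v_q-v_1|\le q\|Dv\|,\qquad\langle y,Dv\rangle=\langle D^\top y,v-v_1e\rangle\le2q\|D^\top y\|\,\|Dv\|.\tag{7}$$

On a stage, $D$ acts block by block. By the Cauchy-Schwarz inequality, the bound on $\langle y,Dv\rangle$ in (7) also holds for stages.

**The smooth part.** Let $\psi(t)=\int_0^t30\alpha^2(1-\alpha)^2\,d\alpha$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is twice continuously differentiable, and $0\le\psi'\le2$. Define

$$\Gamma(\alpha,\alpha')=-\psi(\alpha)\,\psi\Big(\frac{\alpha'+2}5\Big)+\int_0^{-\alpha'}\!\psi(t)\,dt,\qquad\Upsilon(z)=-\int_0^z\psi(t)\,\psi(3R+1-t)\,dt.$$

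List the switches and blocks in order, starting with $z_1$. A *link* $(\alpha,\alpha')$ consists of the last coordinate of one item and the first coordinate of the next. With $\lambda=\sigma/\sqrt s$, put

$$f(u)=\sum_{\text{links}}\Gamma(\alpha,\alpha')+\sum_{j=2}^B\Upsilon(z_j),\qquad W(u)=R\,\mathrm{hub}_{\lambda/R}(\|x\|).$$

Thus $\nabla_xW$ is the projection of $\lambda x$ onto the ball of radius $R$. The definitions give the following facts.

**F.1** The derivatives $\partial_1\Gamma$, $\partial_2\Gamma$ and $\Upsilon'$ lie in $[-2,0]$, $[-2,0]$ and $[-1,0]$, respectively.

**F.2** We have $\partial_1\Gamma=0$ if $\alpha\notin(0,1)$, and $\partial_2\Gamma=0$ if $\alpha'\ge3$. Also $\partial_2\Gamma(0,0)=\Upsilon'(0)=0$.

**F.3** We have $\partial_2\Gamma\le-1$ if $\alpha'\le-1$, and $\Upsilon'=-1$ on $[1,3R]$.

**F.4** If $\alpha\ge1$ and $\alpha'\le2$, then $\partial_2\Gamma\le-1/7$. This uses F.3 and $\psi'\ge3/4$ on $[1/5,4/5]$.

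The function $f$ depends on at most $3Bs$ coordinates, so F.1 gives $\|\nabla f\|\le9\sqrt{Bs}$.

**Gates and residuals.** For $j\in[B]$, let
$$\gamma_j(u)=\psi\Big(\frac{z_j}R-2\Big)\,\psi\Big(2-\frac{\|(x^j,z_{j+1},\dots,z_B)\|}R\Big).$$
Define $r:\mathbb R^n\to\mathbb R^n$ by $r^j(u)=\omega\gamma_j(u)Dx^j$, with zeros at the switch coordinates.

If $\gamma_j(u)>0$, then $z_j>2R$, $\|x^j\|<2R$, and all later switches are smaller than $2R$. Hence *at most one gate is positive at any point*. A gate that vanishes has zero gradient, since gates are nonnegative. Differentiation gives
$$\|\nabla\gamma_j\|\le3/R,\qquad\|\nabla^2\gamma_j\|=O(R^{-2}),\qquad\nabla_{x^j}\gamma_j=\alpha_jx^j\ \text{ with }\ |\alpha_j|\le2/R^2.$$
In particular, $\|\nabla r\|\le2\omega+\omega\cdot4R\cdot3/R=14\omega$.

**Lemma 5.** *There is an absolute constant $C_1\ge1$ such that $f+W$, and every function $\langle\chi,r(\cdot)\rangle$ with $\chi\in[-1,1]^n$, is $2R$-Lipschitz and has a $C_1$-Lipschitz gradient. Moreover,*
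$$(f+W)(0)-\inf(f+W)\le Bs+4(B-1)R.$$

*Proof.* We have $\|\nabla(f+W)\|\le9\sqrt{Bs}+R\le2R$. The Hessian of $f$ is tridiagonal with entries bounded by an absolute constant, and $\nabla W$ is $\lambda$-Lipschitz.

Next, $\langle\chi,r\rangle=\sum_j\gamma_j\langle\omega D^\top\chi^j,x^j\rangle$, and $\|\omega D^\top\chi^j\|\le2\omega\sqrt{sq}\le R/7$. On the support of $\gamma_j$ we have $\|x^j\|\le2R$. The product rule therefore bounds the gradient of each summand by $R$ and its Hessian by $O(1)$. At any point, at most one summand has a nonzero gradient. At most two summands thus contribute to the difference of the gradients at two points, which proves the regularity claims.

Finally, $(f+W)(0)\le0$, $W\ge0$, $\Gamma\ge-1$ and $\Upsilon\ge-(3R+1)$. There are $Bs+B-1$ links, which gives the last claim. ∎

**Lemma 6.** *If $u,a,y\in\mathbb R^n$ are supported on $[t-1]$, then $r(u)$ and $\nabla r(u)a$ are supported on $[t-1]$, while $\nabla r(u)^\top y$ and $\nabla(f+W)(u)$ are supported on $[t]$.*

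*Proof.* Links join adjacent coordinates, so the claim for $f+W$ follows from F.2 and the form of $\nabla W$.

Each entry $r_l$ is either zero or a gate times a linear function of $(u_l,u_{l+1})$. The gradient of a gate is supported within the support of $u$. For $l<t$, it follows that $\nabla r_l(u)$ is supported on $[t]$. For $l\ge t$ the linear factor vanishes, so $r_l(u)=0$ and $\nabla r_l(u)$ is supported on $\{l,l+1\}$. These statements give the remaining claims. ∎

The next lemma places every approximate stationary point at the end of the chain.

**Lemma 7.** *Let $H:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz, and suppose that*

$$\langle y,v\rangle\ge\tfrac1{256}\min\{\bar\beta\|v\|^2,\|v\|\}\quad\text{for all }v\text{ and all }y\in\partial H(v).\tag{8}$$

*If $y\in\partial H(r(u))$ and $\zeta=\nabla f(u)+\nabla W(u)+\nabla r(u)^\top y$ satisfies $\|\zeta\|\le\sigma$, then $u_n>1$.*

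*Proof.* Since $\|y\|\le1$, condition (6) gives $\|\nabla W\|\le\sigma+9\sqrt{Bs}+14\omega<R$. Hence $\nabla_xW=\lambda x$.

*Step 1: the forces in every stage are small.* Fix $j$ and put $\pi=-\nabla_{x^j}f$. By F.1 and F.2, $\pi$ is nonnegative, is supported on the first and last coordinates of the blocks, and vanishes wherever the coordinate of $x^j$ is at least $3$. We have

$$\zeta^j=-\pi+\lambda'x^j+\omega\gamma_jD^\top y^j,\qquad\lambda'=\lambda+\omega\alpha_j\langle y^j,Dx^j\rangle.\tag{9}$$

The correction to $\lambda$ vanishes unless $\|x^j\|\le2R$. Therefore $|\lambda'-\lambda|\le8\omega/R\le\lambda/2$. Put $\phi=\lambda'\|x^j\|$.

Let $\mathcal E$ map a stage to the $s$ inner products of its blocks with $e$. Then $\|\mathcal E\|\le2$ and $\mathcal ED^\top=0$. The sign and support of $\pi$ give $\|\mathcal E\pi\|\ge\|\pi\|$. Applying $\mathcal E$ to (9) yields
$$\|\pi\|\le2(\sigma+\phi).$$

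At most one stage has a nonzero residual, so (8) implies $\langle y^j,r^j\rangle\ge0$. Taking the inner product of (9) with $x^j$ gives
$$\lambda'\|x^j\|^2\le\sigma\|x^j\|+\langle\pi,x^j\rangle\le\sigma\|x^j\|+3\sqrt{2s}\,\|\pi\|.$$
Multiplying by $\lambda'\le3\sigma/(2\sqrt s)$, we get $\phi^2\le\sigma\phi+13\sigma(\sigma+\phi)$. Hence $\phi\le15\sigma$. Together with (9), this shows that every stage satisfies

$$\|x^j\|\le30\sqrt s,\qquad\|\nabla_{x^j}f\|\le32\sigma,\qquad\omega\gamma_j\|D^\top y^j\|\le48\sigma.\tag{10}$$

*Step 2: one gate is fully open.* The switch coordinates of $\nabla r^\top y$ form the vector $\sum_j\omega\langle y^j,Dx^j\rangle\nabla_z\gamma_j$. At most one term is nonzero, and by (10) its norm is at most $180\,\omega\sqrt s/R\le\sigma$. Thus $|\partial f/\partial z_j|\le2\sigma$ for $j\ge2$. By F.1 and F.3, each of these switches satisfies

$$|z_j|<1\quad\text{or}\quad z_j>3R.\tag{11}$$

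From now on, let $j$ be the largest index with $z_j\ge3R$. It exists because $z_1=3R$. Then
$$\|(x^j,z_{j+1},\dots,z_B)\|\le30\sqrt s+\sqrt B\le R,$$
so $\gamma_j=1$.

*Step 3: the two ends of each block of stage $j$ differ by at most $1/4$.* This is immediate if $q=1$, so let $q\ge2$. Then $\|r\|=\omega\|Dx^j\|$. By (8), (7) and (10),
$$\min\{\bar\beta\|r\|^2,\|r\|\}\le256\,\omega\langle y^j,Dx^j\rangle\le256\cdot96\,\sigma q\|Dx^j\|\le\tfrac14\sqrt{\bar\beta}\,\|r\|.$$
Since $\bar\beta\le1$, this forces $\|r\|\le1/(4\sqrt{\bar\beta})$, that is, $q\|Dx^j\|\le1/4$. The claim follows from (7).

*Step 4: propagation.* By Steps 1 and 2, every partial derivative of $f$ has magnitude at most $32\sigma<1/7$. By F.1 and F.4, any link with $\alpha\ge1$ must have $\alpha'>2$. Start at $z_j$ and alternate this observation with Step 3. We find that the last coordinate of every block of stage $j$ exceeds $7/4$.

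If $j<B$, the next link gives $z_{j+1}>2$. Then (11) gives $z_{j+1}>3R$, contrary to the choice of $j$. Hence $j=B$ and $u_n>7/4$. ∎

### A.4. Hiding the residuals in an average of losses

**Lemma 8.** *Let $m'=6n^5$, and let $b_1,\dots,b_n\in\mathbb R^{m'}$ be revealed one at a time. After seeing $b_t$, one can choose $\xi_t\in[-1,1]^{m'}$ orthogonal to $b_1,\dots,b_t$ so that $\Xi=[\xi_1\cdots\xi_n]$ has the following property. For every $a\in[\bar\beta,\infty]$, the function*
$$H(v)=\frac1{m'}\sum_{i=1}^{m'}\mathrm{hub}_a\big((\Xi v)_i\big)$$
*is convex and $1$-Lipschitz, and it satisfies (8).*

*Proof.* Consider the vectors in $[-1,1]^{m'}$ that are orthogonal to $b_1,\dots,b_t$, to all earlier columns, and to all entrywise products of three earlier columns, with repetitions allowed. They form a nonempty polytope, cut from the cube by at most $3n^3$ equations. Let $\xi_t$ be a vertex. At most $3n^3$ of its entries, a fraction $1/(2n^2)$, differ from $\pm1$.

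Let $\mathbb E$ denote the average over a uniformly random row $i$, and put $X=(\Xi v)_i$ for $v\ne0$. The columns are orthogonal, so
$$\tfrac12\|v\|^2\le\mathbb EX^2\le\|v\|^2.$$
The upper bound shows that the convex function $H$ is $1$-Lipschitz.

Expand $\mathbb EX^4$ over quadruples of column indices. Those that split into two equal pairs contribute at most $3\|v\|^4$. For any other quadruple, let $t$ be its largest index. If $t$ occurs once, the moment is zero by construction. Otherwise the moment is $\mathbb E[\xi_t^2\xi_l\xi_{l'}]$ for some $l\ne l'$. It equals $\mathbb E[(\xi_t^2-1)\xi_l\xi_{l'}]$, which has magnitude at most $1/(2n^2)$. Therefore
$$\mathbb EX^4\le3\|v\|^4+\frac{(\sum_l|v_l|)^4}{2n^2}\le4\|v\|^4.$$

The Paley-Zygmund inequality now gives
$$\Pr\big(|X|\ge\|v\|/2\big)\ge\Pr\big(X^2\ge\tfrac12\mathbb EX^2\big)\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{64}.$$
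Every $y\in\partial H(v)$ satisfies $\langle y,v\rangle\ge\mathbb E\min\{\bar\beta X^2,|X|\}$, and (8) follows. ∎

## B. Proof of the main result

**Proof of Theorem 1, P.1.** By Lemma 3, every iteration ends after finitely many trials. We have $\mathcal L_\mu(\theta_0)-\inf\mathcal L_\mu\le\Delta+\mu/2$, and every iteration but the last lowers $\mathcal L_\mu$ by more than $\mu$. The number of iterations is therefore
$$T\le20N+\tfrac32\le22N.$$
At the last iteration, Lemma 2 gives $\delta_t\le2\mu$. Lemma 1(iii) then gives $\mathcal S(\theta_t)^2\le20L\mu=\varepsilon^2$, so the output is $\varepsilon$-stationary.

Lemma 2 also gives $\sum_t\delta_t\le2\Delta+\mu\le3\Delta$, and hence
$$\sum_t\|\bar d_t\|\le\sqrt{18\,T\Delta/L}\le\frac{20N\varepsilon}L.$$
There are thus at most $1+20N\varepsilon/G$ epochs. Since $G^2/(L\nu)\le20\kappa$, Lemma 3 allows $O(\kappa/k^2)$ rejections per epoch. The total number of rejections is
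$$O\Big(\frac\kappa{k^2}\Big(1+\frac{N\varepsilon}G\Big)\Big)=O\Big(\frac{N\Lambda}{k^2}\Big)=O(Nk).$$
There are $Tk$ accepted trials. Each trial uses two passes, and the values $c_t$ use $T+1$ more. The total is $O(Nk)=O(Q)$. ∎

The bound on rejections per epoch also bounds the rank of $M$. In Lemma 4 we have $\vartheta=O(1+\sqrt\kappa/k)$, and $\Lambda\le\kappa+\sqrt\kappa$ gives $k=O(1+\sqrt\kappa)$. These facts give the counts in Remark 1.

**Proof of Theorem 1, P.2.** *Parameters.* Put

$$A=\frac{4C_1\varepsilon^2}{\sigma^2L},\qquad\rho=\frac{2C_1\varepsilon}{\sigma L},\qquad R=\frac{\sigma G}{4\varepsilon},\qquad N'=\frac\Delta A,\qquad\bar\beta=\min\{1,A\beta\}.$$

These choices satisfy

$$\frac{C_1A}{\rho^2}=L,\qquad\frac{2RA}\rho=G,\qquad\frac{A\sigma}{2\rho}=\varepsilon.\tag{12}$$

Also $N'=\Theta(N)$ and $\bar\beta R^2=\Theta(\kappa)$. The hypothesis $L\Delta\le G^2$ gives $N'\le4R^2$. Taking $C$ large, we may therefore assume $N'\ge1$ and $R\ge2C_0$. Choose

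$$s=\Big\lfloor\min\Big\{N',\frac R{C_0}\Big\}\Big\rfloor,\qquad B=1+\Big\lfloor\frac{N'}{8C_0R}\Big\rfloor,\qquad q=\max\Big\{1,\Big\lfloor\Big(\frac{\bar\beta R^2}{C_0^2s}\Big)^{1/3}\Big\rfloor\Big\}.$$

We have $s\le R/C_0$ and $B\le1+R/(2C_0)\le R/C_0$. If $q\ge2$, then $\omega^2sq=q^3s/\bar\beta\le R^2/C_0^2$. Hence (6) holds. Moreover,

$$Bs+4(B-1)R\le s+5(B-1)R\le2N'.\tag{13}$$

If $N'\le R/C_0$, then $s\ge N'/2$. Otherwise $s\ge R/(2C_0)$ and $B\ge N'/(8C_0R)$. In both cases $Bs=\Omega(N)$. Since $1/s=\Omega(1/N+\varepsilon/G)$, we also have $q=\Omega((1+\Lambda)^{1/3})$. Thus $n\ge Bsq=\Omega(Q)$.

*The instance.* Let $U\in\mathbb R^{p\times n}$ have orthonormal columns, and let $\Xi$ be as in Lemma 8. Both will be fixed below. Write $u=U^\top\theta/\rho$ and $m=2m'$, and define

$$\Phi_i(\theta)=\begin{cases}A\,(\Xi r(u))_i,&i\le m',\\A\,(f+W)(u)+A_0,&m'<i\le m.\end{cases}$$

Choose the constant $A_0$ so that the second expression exceeds $1/\beta$ everywhere. This is possible because $f+W$ is bounded below. On those examples the loss is then affine with slope one. Since $\mathrm{hub}_\beta(At)=A\,\mathrm{hub}_{A\beta}(t)$, we obtain

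$$\mathcal L(\theta)=\frac A2\big(f(u)+W(u)+H(r(u))\big)+\text{const},\tag{14}$$

where $H$ is the function of Lemma 8 with $a=A\beta$.

By Lemma 5 and (12), every $\Phi_i$ is $G$-Lipschitz and has an $L$-Lipschitz gradient. We have $H\ge0=H(r(0))$, so Lemma 5 and (13) give $\mathcal L(0)-\inf\mathcal L\le AN'=\Delta$. Conditions R.1–R.3 therefore hold.

*Answering the queries.* Pad the algorithm with dummy queries so that its output is the point $\theta_n$ of its $n$-th query. On receiving the $t$-th query $(\theta_t,a_t,b_t)$, choose the $t$-th column of $U$ orthogonal to all earlier columns and to $\theta_1,a_1,\dots,\theta_t,a_t$. This is possible because $p\ge3n$. Let $b_t'$ consist of the first $m'$ entries of $b_t$, and choose $\xi_t$ by applying Lemma 8 to $b_1',\dots,b_t'$.

All later columns obey the same rules. Hence $u=U^\top\theta_t/\rho$, $U^\top a_t$ and $\Xi^\top b_t'$ are supported on $[t-1]$ and are already determined. The answer to the query is a known function of

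$$\Xi r(u),\quad(f+W)(u),\quad\Xi\nabla r(u)U^\top a_t,\quad U\nabla r(u)^\top\Xi^\top b_t',\quad U\nabla(f+W)(u).$$

By Lemma 6, these depend only on the first $t$ columns of $U$ and $\Xi$. We can therefore answer each query consistently with the final instance. The output $\theta_n$ is orthogonal to the last column of $U$.

*The output is not stationary.* Suppose that $\mathcal S(\theta_n)\le\varepsilon$, and put $\hat u=U^\top\hat\theta_n/\rho$. By (2), $\mathcal L$ has a subgradient of norm at most $\varepsilon$ at $\hat\theta_n$. By (14), it has the form $\frac A{2\rho}U\zeta$, with $\zeta$ as in Lemma 7 at the point $\hat u$. By (12), $\|\zeta\|\le\sigma$, so Lemma 7 gives $\hat u_n>1$. On the other hand,
$$|\hat u_n|\le\frac{\|\hat\theta_n-\theta_n\|}\rho\le\frac\varepsilon{2L\rho}=\frac\sigma{4C_1}<1.$$
This contradiction proves P.2. ∎

The same lower bound holds for the hinge loss $\max\{0,1-t\}$. Take the absolute-loss instance for accuracy $2\varepsilon$ and replace each output $\Phi_i$ by the two outputs $1\pm\Phi_i$. A pass for the new model can be simulated by one pass for the old model. The objective becomes $\mathcal L/2$, so the last paragraph of the proof applies.

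**Proof of Corollary 1.** (i) Put $\kappa_0=\beta G^2/L$. The hypothesis gives $\kappa_0\varepsilon/G\le1$. By P.1, we obtain a point $\theta$ with $\mathcal S(\theta)\le\varepsilon/2$ in
$$O\big(N+N^{2/3}\kappa_0^{1/3}\big)=O(N+\kappa_0)$$
passes. Then $\|\theta-\hat\theta\|\le\varepsilon/(4L)$, and (2) gives $\|\nabla\mathcal L(\hat\theta)\|\le\varepsilon/2$.

The gradient of $\mathcal L$ is $(1+\kappa_0)L$-Lipschitz. Hence $\mathcal L+L\|\cdot-\theta\|^2$ is $L$-strongly convex with condition number at most $3+\kappa_0$. Started at $\theta$, Nesterov's method [23, Section 2.2] finds $\theta'$ with
$$\|\theta'-\hat\theta\|\le\frac{\varepsilon}{2L(3+\kappa_0)}$$
in $O(\sqrt{3+\kappa_0}\,\log(3+\kappa_0))=O(1+\kappa_0)$ gradient evaluations, each costing two passes. It follows that $\|\nabla\mathcal L(\theta')\|\le\varepsilon$.

For use in (ii), note that Algorithm 1 never increases $\mathcal L_\mu$. Therefore

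$$\mathcal L(\theta')\le\mathcal L(\theta)+\tfrac12(3+\kappa_0)L\|\theta'-\hat\theta\|^2\le\mathcal L(\theta_0)+\varepsilon^2/L\le\mathcal L(\theta_0)+\Delta.\tag{15}$$

(ii) The proofs of P.1 and (i) use only the convexity, Lipschitz continuity and smoothness of $h$, and do not require it to be separable. We may therefore apply (i) to $\tilde{\mathcal L}=\mathrm{hub}_{1/K}(\|c\|)$ with $\beta=1/K$, $\Delta=K/2$ and accuracy $\varepsilon/(2K)$. This takes the stated number of passes.

By (15), the resulting point satisfies $\tilde{\mathcal L}(\theta')\le K$, so $\|c(\theta')\|\le3K/2$. Finally, $\nabla\mathcal L=\max\{K,\|c\|\}\,\nabla\tilde{\mathcal L}$, which gives $\|\nabla\mathcal L(\theta')\|\le\varepsilon$. ∎
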